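# A Short Proof of the Lin–Chen Theorem on Strongly Equivalent Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, computer-free proof of Lin and Chen's characterization of when a propositional disjunctive rule can be deleted, under strong equivalence, in the presence of two other rules. Their theorem concerns canonical rules, whose head, positive body and negative body are pairwise disjoint, and its original proof includes a machine check of about 120 million triples of rules. Our proof uses two elementary lemmas and three cases. It requires only that the positive body of each rule be disjoint from its head and negative body. The same lemmas give their characterizations for fewer rules, without any restriction on the rules.

## 1. Introduction

In this paper we give a short, computer-free proof of the main theorem of Lin and Chen (2007, Theorem 8). That theorem gives an exact syntactic condition under which three canonical disjunctive rules are strongly equivalent to the first two of them.

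The original proof has three parts. A computer verifies the statement for rules over six atoms, by examining about 120 million triples. A small-model theorem for a first-order language then extends sufficiency to any number of atoms. Finally, a case analysis that merges atoms does the same for necessity.

Later work has approached the subject from several directions. Cabalar, Pearce, and Valverde (2007) described the countermodels of a rule in the logic of here-and-there and used them to minimize programs. Slota and Leite (2011) showed how to recover a rule, up to strong equivalence, from its models. Wong (2008) gave a sound and complete calculus for the associated consequence relation. To obtain the theorem from such a calculus, one needs its completeness and then an analysis of the derivations from two premises. Zhang, Zhang, Feng, and Wang (2020) made the computer search for syntactic conditions fully automatic. We know of no earlier proof of the three-rule characterization that does without a computer.

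Our proof is semantic, and its starting point is closest to that of Cabalar et al. and of Slota and Leite. To decide whether a rule can be deleted, it suffices to examine a family of its countermodels in which the values of different atoms can be chosen independently. Within this family, another rule can be made true by setting a single atom, unless it subsumes the rule to be deleted. Two such rules can therefore be made true together unless they need the same atom, one needing its value low and the other needing it high. What remains is to check whether the middle truth value serves both. No reduction to a bounded number of atoms is involved, and no result of Lin and Chen (2007) is assumed.

Section 2 recalls answer sets and the standard semantic description of strong equivalence. Section 3 states the problems, Section 4 proves the two lemmas, and Section 5 proves the characterizations. Section 6 comments on program simplification, and Section 7 concludes.

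## 2. Answer Set Programming

Fix a set $L$ of atoms. A *rule* $r$ is an expression

$$h_1;\cdots;h_k \leftarrow p_1,\ldots,p_m,\ not\ p_{m+1},\ldots,\ not\ p_n$$

over $L$. Its head is $Hd_r=\{h_1,\ldots,h_k\}$, its positive body is $Ps_r=\{p_1,\ldots,p_m\}$, and its negative body is $Ng_r=\{p_{m+1},\ldots,p_n\}$. Any of these may be empty. For a rule named $r_i$ we write $Hd_i$, $Ps_i$ and $Ng_i$. A *program* is a finite set of rules.

For $Y\subseteq L$, the *reduct* $P^Y$ of a program $P$ consists of the rules $Hd_r\leftarrow Ps_r$ with $r\in P$ and $Ng_r\cap Y=\emptyset$. A set $X$ satisfies $Hd_r\leftarrow Ps_r$ if $Ps_r\subseteq X$ implies $Hd_r\cap X\neq\emptyset$. The set $Y$ is an *answer set* of $P$ if it is minimal among the sets satisfying $P^Y$ (Gelfond & Lifschitz, 1991). Programs $P$ and $Q$ are *strongly equivalent*, written $P\simeq_{se}Q$, if $P\cup R$ and $Q\cup R$ have the same answer sets for every program $R$.

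A pair $(X,Y)$ with $X\subseteq Y\subseteq L$ is a *model* (usually called an SE-model) of $P$ if both $X$ and $Y$ satisfy $P^Y$. The following theorem is standard, and Lin and Chen also start from it, in the form given by Lin (2002). We include Turner's proof for completeness.

**Theorem 1** *(Lifschitz, Pearce, & Valverde, 2001; Turner, 2003) $P\simeq_{se}Q$ iff $P$ and $Q$ have the same models.*

**Proof:** A set $Y$ is an answer set of a program iff $(Y,Y)$ is its one and only model with second component $Y$. The models of a union are the common models of its parts. These two facts give the "if" part.

Conversely, let $(X,Y)$ be a model of $P$ but not of $Q$. We may assume that $Y$ contains only atoms occurring in $P\cup Q$. If $Y$ does not satisfy $Q^Y$, let $R$ consist of the facts $p\leftarrow$ for $p\in Y$. Then $Y$ is an answer set of $P\cup R$ but not of $Q\cup R$. Otherwise $X$ does not satisfy $Q^Y$, and $X\ne Y$. Let $R$ consist of the facts $p\leftarrow$ for $p\in X$ and the rules $p\leftarrow q$ for $p,q\in Y\setminus X$. The subsets of $Y$ satisfying $R$ are exactly $X$ and $Y$, so $Y$ is an answer set of $Q\cup R$ but not of $P\cup R$. □

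We use the familiar three-valued notation. Identify $(X,Y)$ with the *valuation* $v:L\to\{0,1,2\}$ that is $2$ on $X$, $1$ on $Y\setminus X$, and $0$ elsewhere. Then $v$ is a model of $\{r\}$, or *satisfies* $r$, iff

$$v(p)\geq 1\text{ for some }p\in Ng_r,\quad\text{or}\quad \min v(Ps_r)\leq\max v(Hd_r), \tag{1}$$

where $\min\emptyset=2$ and $\max\emptyset=0$. Indeed, the first alternative says that the reduct drops $r$, and the second says that both $X$ and $Y$ satisfy $Hd_r\leftarrow Ps_r$.

## 3. The Problem

Lin and Chen's *$k$-$m$-$n$ problem* asks for a syntactic condition that says exactly when, in the presence of $k$ rules, $m$ rules can be replaced by $n$ others while preserving strong equivalence. They solve the problems 0-1-0, 1-1-0, 0-1-1, 2-1-0, 0-2-1 and 0-2-2. The central one is 2-1-0: when is

$$\{r_1,r_2,r_3\}\simeq_{se}\{r_1,r_2\}\,?$$

Their answer is stated for *canonical* rules, those for which $Hd_r$, $Ps_r$ and $Ng_r$ are pairwise disjoint. We use a weaker assumption. Call $r$ *proper* if

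$$Ps_r\cap(Hd_r\cup Ng_r)=\emptyset.$$

Every canonical rule is proper.

## 4. Some General Lemmas

In this section we reduce the question of whether a rule $s$ can be deleted to a choice of values for individual atoms.

**Definition 1** *A* test *for a rule $s$ is a valuation that is $2$ on $Ps_s$, is $0$ on $Ng_s$, and is at most $1$ on $Hd_s$.*

If $s$ is not proper, it has no tests. If $s$ is proper, its tests are obtained by choosing, independently for each atom, one of the following *allowed* values.

| The atom lies in | $Ps_s$ | $Ng_s$ | $Hd_s\setminus Ng_s$ | none of these |
|---|---|---|---|---|
| Allowed values | $2$ | $0$ | $0,1$ | $0,1,2$ |

**Lemma 1** *For any program $P$ and rule $s$, $P\cup\{s\}\simeq_{se}P$ iff no test for $s$ is a model of $P$.*

**Proof:** By Theorem 1, the left side says that every model of $P$ satisfies $s$. By (1), no test for $s$ satisfies $s$, which gives the "only if" part.

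Conversely, let $v=(X,Y)$ be a model of $P$ that does not satisfy $s$. Then $v$ is $0$ on $Ng_s$, and $\min v(Ps_s)>\max v(Hd_s)$. If the minimum is $2$, then $v$ is a test. Otherwise the minimum is $1$ and the maximum is $0$, so raising every value $1$ to $2$ gives a test. This test is $(Y,Y)$, which is also a model of $P$. □

**Definition 2** *An atom $p$ is a* witness *for a rule $r$ under a valuation $v$ if one of the following holds:*

- (W1) *$p\in Ps_r$, $v(p)\leq 1$, and $v(p)\leq\max v(Hd_r)$;*
- (W2) *$p\in Ng_r$ and $v(p)\geq1$;*
- (W3) *$p\in Hd_r$ and $v(p)=2$.*

A valuation satisfies $r$ iff $r$ has a witness under it. This is just (1), with its second alternative split according to whether $\max v(Hd_r)=2$.

To locate the witnesses under a test, put

$$D(r,s)=(Ps_r\setminus Ps_s)\ \cup\ (Ng_r\setminus Ng_s)\ \cup\ \bigl(Hd_r\setminus(Hd_s\cup Ng_s)\bigr).$$

**Lemma 2** *Let $r$ be a rule, and let $v$ be a test for a proper rule $s$.*

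(a) *Every witness for $r$ under $v$ belongs to $D(r,s)$.*

(b) *Let $r$ be proper and $p\in D(r,s)$. Suppose that $v(p)$ is the least allowed value of $p$ if $p\in Ps_r$, and the greatest allowed value if $p\notin Ps_r$. Then $v$ satisfies $r$.*

**Proof:** (a) Since $v$ is a test, $v(p)\le1$ implies $p\notin Ps_s$, $v(p)\geq 1$ implies $p\notin Ng_s$, and $v(p)=2$ implies $p\notin Hd_s\cup Ng_s$.

(b) If $p\in Ps_r\setminus Ps_s$, then $v(p)=0$ and (W1) holds. Otherwise $p$ lies in $Ng_r\setminus Ng_s$ or in $Hd_r\setminus(Hd_s\cup Ng_s)$. As $r$ is proper, $p\notin Ps_r$, so $v(p)$ is the greatest allowed value. That value is at least $1$ in the first case, giving (W2), and is $2$ in the second, giving (W3). □

The semantic facts behind these lemmas are known. Tests form one of the two families of countermodels of a rule described by Cabalar et al. (2007); see also Slota and Leite (2011, Lemma 8). Conditions corresponding to (W1)–(W3) appear in Section 3.2 of the latter paper, and the passage from $(X,Y)$ to $(Y,Y)$ is standard. Our contribution is their application to two premises in Section 5.3.

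## 5. Computer-Free Proofs

We take the problems in order of size.

### 5.1 The 0-1-0 Problem

**Theorem 2 (The 0-1-0 problem)** *For any rule $r$, $\{r\}\simeq_{se}\emptyset$ iff $r$ is not proper.*

**Proof:** Every valuation is a model of $\emptyset$. By Lemma 1, $\{r\}\simeq_{se}\emptyset$ therefore holds iff $r$ has no tests. □

This is Theorem 5 of Lin and Chen, who credit sufficiency to Osorio, Navarro, and Arrazola (2001) and necessity to Inoue and Sakama (2004).

### 5.2 The 1-1-0 and the 0-1-1 Problems

**Theorem 3 (The 1-1-0 problem)** *For any rules $r_1$ and $r_2$, $\{r_1,r_2\}\simeq_{se}\{r_1\}$ iff at least one of the following holds:*

1. *$r_2$ is not proper.*
2. *$D(r_1,r_2)=\emptyset$, that is, $Ps_1\subseteq Ps_2$, $Ng_1\subseteq Ng_2$, and $Hd_1\subseteq Hd_2\cup Ng_2$.*

**Proof:** We apply Lemma 1. Under condition 1, $r_2$ has no tests. Under condition 2, no test for $r_2$ satisfies $r_1$, by Lemma 2(a). If both conditions fail, some test for $r_2$ satisfies $r_1$: Lemma 2(b) supplies one if $r_1$ is proper, and otherwise any test will do, by Theorems 1 and 2. □

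**Theorem 4 (The 0-1-1 problem)** *For any rules $r_1$ and $r_2$, $\{r_1\}\simeq_{se}\{r_2\}$ iff at least one of the following holds:*

1. *Neither rule is proper.*
2. *$Ps_1=Ps_2$, $Ng_1=Ng_2$, and $Hd_1\cup Ng_1=Hd_2\cup Ng_2$.*

**Proof:** If neither rule is proper, they are strongly equivalent by Theorem 2. If exactly one is proper, they are not, and both conditions fail. If both are proper, Theorems 1 and 3 show that they are strongly equivalent iff $D(r_1,r_2)=D(r_2,r_1)=\emptyset$, which is condition 2. □

These are Theorems 6 and 7 of Lin and Chen. Sufficient conditions for the 1-1-0 problem had been given by Osorio et al. (2001) and by Eiter, Fink, Tompits, and Woltran (2004).

### 5.3 The 2-1-0, 0-2-1, and 0-2-2 Problems

We now come to the main theorem.

**Theorem 5 (The 2-1-0 problem)** *Let $r_1,r_2,r_3$ be proper rules. Then $\{r_1,r_2,r_3\}\simeq_{se}\{r_1,r_2\}$ iff at least one of the following holds:*

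1. *$\{r_1,r_3\}\simeq_{se}\{r_1\}$.*
2. *$\{r_2,r_3\}\simeq_{se}\{r_2\}$.*
3. *Some atom $p$ meets all four of these requirements:*
   - (3.1) *$p\in(Ps_1\cup Ps_2)\cap(Hd_1\cup Hd_2\cup Ng_1\cup Ng_2)$.*
   - (3.2) *For $i=1,2$: $Hd_i\setminus\{p\}\subseteq Hd_3\cup Ng_3$, $Ps_i\setminus\{p\}\subseteq Ps_3$, and $Ng_i\setminus\{p\}\subseteq Ng_3$.*
   - (3.3) *If $p\in Ps_1\cap Ng_2$, then $Hd_1\cap Hd_3\subseteq Ng_3$.*
   - (3.4) *If $p\in Ps_2\cap Ng_1$, then $Hd_2\cap Hd_3\subseteq Ng_3$.*

For canonical rules, $Hd_3\cap Ng_3=\emptyset$, so the conclusions of (3.3) and (3.4) read $Hd_1\cap Hd_3=\emptyset$ and $Hd_2\cap Hd_3=\emptyset$. The statement is then exactly Theorem 8 of Lin and Chen.

**Proof:** Put $D_i=D(r_i,r_3)$. By Theorem 3, conditions 1 and 2 say that $D_1=\emptyset$ and $D_2=\emptyset$, respectively. Either one implies the strong equivalence, by adding the remaining rule to both sides. So assume that $D_1$ and $D_2$ are nonempty. Then (3.2) says that $D_1=D_2=\{p\}$. By Lemma 1, we must show that

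> some test for $r_3$ satisfies both $r_1$ and $r_2$ iff condition 3 fails.

*Case 1: there are distinct atoms $p_1\in D_1$ and $p_2\in D_2$.* No atom meets (3.2). Give each $p_i$ the value that Lemma 2(b) prescribes for $r_i$, and give all other atoms any allowed values. This test satisfies both rules.

Outside Case 1 we have $D_1=D_2=\{p\}$ for some $p$, and this is the unique atom meeting (3.2).

*Case 2: $p$ lies in both of $Ps_1$ and $Ps_2$, or in neither.* Since $r_1$ and $r_2$ are proper, (3.1) fails. Lemma 2(b) prescribes the same value of $p$ for the two rules, so any test with that value satisfies both.

*Case 3: $p$ lies in exactly one of $Ps_1$ and $Ps_2$.* By symmetry, let $p\in Ps_1\setminus Ps_2$. As $r_1$ is proper, $p\notin Hd_1\cup Ng_1$, so $p\in D_1$ gives $p\notin Ps_3$. From $p\in D_2\setminus Ps_2$ we get $p\in Hd_2\cup Ng_2$ and $p\notin Ng_3$. Thus the value $1$ is allowed for $p$, (3.1) holds, and (3.4) holds vacuously. Condition 3 therefore fails iff

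$$p\in Ng_2\quad\text{and there is an atom}\quad q\in(Hd_1\cap Hd_3)\setminus Ng_3. \tag{2}$$

If (2) holds, the value $1$ is allowed for $q$ as well. Take a test with $v(p)=v(q)=1$. Then $p$ is a witness for $r_1$ by (W1) and for $r_2$ by (W2), so $v$ satisfies both rules.

Conversely, let a test $v$ satisfy both rules. By Lemma 2(a), $p$ is a witness for each. For $r_1$ only (W1) can apply, so $v(p)\leq1$ and $v(p)\leq\max v(Hd_1)$. For $r_2$ this leaves only (W2), so $p\in Ng_2$ and $v(p)=1$. Hence some $q\in Hd_1$ has $v(q)\geq1$, and so $q\notin Ng_3$. Since $p\notin Hd_1$, we have $q\neq p$. Thus $q\notin D_1$, which forces $q\in Hd_3$. This proves (2). □

Cases 1 and 2 follow the usual argument for a folklore fact of classical logic: a non-tautological clause entailed by two clauses is subsumed by one of them or by their resolvent. Case 3 accounts for the third truth value. Requirements (3.3) and (3.4) say precisely that this value cannot be used to satisfy both premises under a test.

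For an illustration, take Lin and Chen's rules

$$r_1:\ a_2\leftarrow a_1,\qquad r_2:\ a_3\leftarrow not\ a_1.$$

If $r_3$ is $a_3\leftarrow not\ a_2$, then $D_1=D_2=\{a_1\}$ and $Hd_1\cap Hd_3=\emptyset$, so $r_3$ can be deleted. If instead $r_3$ is $a_2;a_3\leftarrow$, then again $D_1=D_2=\{a_1\}$, but (2) holds with $q=a_2$, so $r_3$ cannot be deleted. Lin and Chen list this second rule as subsumed in an example after their Theorem 8. That example is mistaken, but their theorem is unaffected and gives the correct answer.

The remaining two problems reduce to those already solved.

**Theorem 6 (The 0-2-1 and 0-2-2 problems)** *Let $r_1,r_2,r_3,r_4$ be any rules.*

(a) *$\{r_1,r_2\}\simeq_{se}\{r_3\}$ iff $\{r_1,r_2,r_3\}\simeq_{se}\{r_1,r_2\}$ and $\{r_i,r_3\}\simeq_{se}\{r_3\}$ for $i=1,2$.*

(b) *$\{r_1,r_2\}\simeq_{se}\{r_3,r_4\}$ iff $\{r_1,r_2,r_j\}\simeq_{se}\{r_1,r_2\}$ for $j=3,4$ and $\{r_i,r_3,r_4\}\simeq_{se}\{r_3,r_4\}$ for $i=1,2$.*

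**Proof:** Two programs have the same models iff every model of each satisfies every rule of the other. Apply Theorem 1. □

These reductions are Theorems 9 and 10 of Lin and Chen. Each condition on their right sides is decided by Theorems 2, 3 and 5, once the rules that are not proper have been removed by Theorem 2.

## 6. Program Simplification

The proof of Theorem 5 also explains each refusal to delete a rule. When the conditions fail for proper rules $r_1,r_2,r_3$, the relevant case constructs a test for $r_3$ that satisfies $r_1$ and $r_2$. Choosing the least allowed value for every unspecified atom, we get a test that is $2$ on $Ps_3$ and nonzero on at most two other atoms. The proof of Theorem 1 turns it into a context in which deleting $r_3$ changes the answer sets.

In the last example, the test is $v(a_1)=v(a_2)=1$, $v(a_3)=0$. Apart from trivial rules, the resulting context is

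$$R=\{(a_1\leftarrow a_2),\ (a_2\leftarrow a_1)\}.$$

The set $\{a_1,a_2\}$ is an answer set of $\{r_1,r_2,(a_2;a_3\leftarrow)\}\cup R$, but not of $\{r_1,r_2\}\cup R$.

## 7. Concluding Remarks and Future Work

We have derived Lin and Chen's solutions to the six problems of Section 3 from the definitions. In the main theorem, the independence of the atoms in a test replaces both the machine enumeration and the two arguments that extend it to arbitrarily many atoms.

Lemmas 1 and 2 apply with any number of premises, but the analysis in Theorem 5 is specific to two. With three premises, several atoms may be in contention at once. Since strong equivalence is coNP-complete (see Lin, 2002), an efficiently checkable condition for an unbounded number of premises is unlikely. It would be interesting to know whether tests lead to a readable condition for the 3-1-0 problem.

## References

Cabalar, P., Pearce, D., & Valverde, A. (2007). Minimal logic programs. In *Proceedings of ICLP 2007*.

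Eiter, T., Fink, M., Tompits, H., & Woltran, S. (2004). Simplifying logic programs under uniform and strong equivalence. In *Proceedings of LPNMR-7*.

Gelfond, M., & Lifschitz, V. (1991). Classical negation in logic programs and disjunctive databases. *New Generation Computing, 9*, 365–385.

Inoue, K., & Sakama, C. (2004). Equivalence of logic programs under updates. In *Proceedings of JELIA 2004*.

Lifschitz, V., Pearce, D., & Valverde, A. (2001). Strongly equivalent logic programs. *ACM Transactions on Computational Logic, 2*(4), 526–541.

Lin, F. (2002). Reducing strong equivalence of logic programs to entailment in classical propositional logic. In *Proceedings of KR 2002*, pp. 170–176.

Lin, F., & Chen, Y. (2007). Discovering classes of strongly equivalent logic programs. *Journal of Artificial Intelligence Research, 28*, 431–451. Also arXiv:1110.2738.

Osorio, M., Navarro, J. A., & Arrazola, J. (2001). Equivalence in answer set programming. In *Proceedings of LOPSTR 2001*.

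Slota, M., & Leite, J. (2011). Back and forth between rules and SE-models (extended version). arXiv:1102.5385.

Turner, H. (2003). Strong equivalence made easy: Nested expressions and weight constraints. *Theory and Practice of Logic Programming, 3*(4–5), 609–622.

Wong, K.-S. (2008). Sound and complete inference rules for SE-consequence. *Journal of Artificial Intelligence Research, 31*, 205–216.

Zhang, Z., Zhang, S., Feng, Y., & Wang, B. (2020). A syntactic approach to studying strongly equivalent logic programs. arXiv:2011.04454.
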